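# Download Order Decides the Stability of Square-Root Bandwidth Sharing in Cooperative Edge Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a standard scheme for cooperative edge caching, a user collects coded segments from several small base stations (SBSs) in turn, nearest first. The delay-optimal bandwidth allocation weights users by the inverse square root of their spectral efficiency. This paper asks whether the network stays stable when each SBS applies that rule to the users it is currently serving. We consider finite networks with Poisson requests, fixed file sizes and fixed spectral efficiencies that decrease with distance rank. However small the efficiency gap between the two nearest SBSs, there is a network with two SBSs and two files, loaded slightly below capacity, whose backlog diverges almost surely. If users download farthest first, the same rule is stable in every underloaded network. More generally, weights attached to the steps of a download, where steps may be skipped, give rate stability in every underloaded network if and only if they are nonincreasing.

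## 1 Introduction

Storing files at SBSs takes traffic off the backhaul, and coding allows neighbouring SBSs to pool their storage [2]. Zhang *et al.* [1] designed such a system for user-centric clusters. A user downloads from its nearest SBS, then from the second nearest, and so on until it can decode. Each SBS sorts its users into groups by the rank it holds for them. If Group $k$ carries a mean traffic share $\Omega_k$ at spectral efficiency $\tau_k$, the delay in their model is minimized by bandwidth shares proportional to $\Omega_k/\sqrt{\tau_k}$.

That analysis is static, and it leaves the use of instantaneous cell loads to future work. The direct way to use them is to replace $\Omega_k$ by the current number of Group-$k$ users. This looks harmless, since no SBS then idles while it has a user to serve. However, an SBS now decides when its users move on to a neighbour, and it can starve that neighbour by holding them back.

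This paper determines which weights can make such starvation destroy stability. Throughout, the network is finite, and file sizes and spectral efficiencies are fixed. The contributions are the following.

1. If no user's weight increases during its download, every underloaded network is rate stable. If the weights strictly decrease, it is positive recurrent (Proposition 1).
2. Any increase in weight, however small, makes some underloaded network unstable. Two SBSs and downloads of at most two steps suffice (Propositions 2 and 3). The loads in these examples are close to one.
3. Consequently, the square-root rule can fail with nearest-first downloading and never fails below capacity with farthest-first downloading. The same holds for every $\alpha$-fair rule with $\alpha>1$ (Proposition 4).

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 prove stability and instability. Section 6 applies both results to caching, and Section 7 concludes.

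## 2 Literature Review

The caching studies [1], [2] optimize static delay objectives and make no claim about stability. The relevant dynamic results come from queueing theory and fall into two groups.

The first group gives sufficient conditions. The square-root rule is the minimum potential delay allocation [3], which is the case $\alpha=2$ of $\alpha$-fairness [4]. Bonald and Massoulié [5] showed that $\alpha$-fair rules are stable below capacity when exponentially sized flows hold their resources simultaneously. When resources are visited in turn, equal sharing is stable by product-form theory [6], [7]. Bramson [8] proved stability of head-of-the-line proportional sharing with an entropy function, and Massoulié [9] treated proportional fairness with routing. Puha and Williams used renewal equations [10] and relative entropy [11] for a single processor-sharing queue. Section 4 adapts the entropy idea of [8] and the fluid-limit method of [13], [14]. Section 5 uses a renewal structure of the kind found in [10].

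The second group gives counterexamples. Kumar and Seidman [12] and Rybko and Stolyar [13] showed that two stations with opposite routes can be unstable below capacity, under clearing and strict-priority policies respectively. Our example has their topology. Underload instability is also known for packet flow schedulers [15], for MaxWeight [16] and for last-in first-out service [17].

To our knowledge, two things are new here. First, the strict priority in [13] can be replaced by an arbitrarily weak constant bias, without adding stations or lengthening routes. Second, a bias of any strength in the opposite direction is safe in every network. Together these give an exact criterion.

## 3 System Model and Formulation

### 3.1 Successive Downloading

There are finitely many SBSs and user types. Type-$r$ users arrive as a Poisson process of rate $\lambda_r$, independently of other types, and pass through stages $k=1,\dots,K_r$. Stage $(r,k)$ takes place at a prescribed SBS. It requires a fixed *airtime* $m_{r,k}>0$, the time it would take with the whole band.

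The load $\rho_j$ of SBS $j$ is the sum of $\lambda_r m_{r,k}$ over the stages it serves. We discard unused SBSs. The network is *underloaded* if every $\rho_j<1$.

In the caching application, a type specifies a file and the user's ranking of the SBSs. Fetching $d$ segments from the SBS of rank $k$ takes airtime $d/\tau_k$, where $\tau_1>\dots>\tau_K>0$. Uncached segments are counted as part of the visit to the nearest SBS, and backhaul latency is ignored.

### 3.2 Bandwidth Sharing

Stage $(r,k)$ has a weight $w_{r,k}>0$. Let $Y_j(t)$ be the total weight of the users at SBS $j$. A user of weight $w$ receives the fraction $w/Y_j$ of the band. This is discriminatory processor sharing.

With $N_k$ users in Group $k$, the shares $N_k/\sqrt{\tau_k}$ correspond to the weights $\tau_k^{-1/2}$. More generally, the $\alpha$-fair rule gives a user served at efficiency $\tau$ the weight

$$w=\tau^{1/\alpha-1},\qquad 0<\alpha\le\infty. \tag{1}$$

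Give SBS $j$ a *clock* $\sigma_j$ that runs at rate $1/Y_j$ while the SBS is busy. Every stage then lasts exactly $x=m/w$ clock units. In particular, users of one type that arrive after time zero keep their order.

### 3.3 Problem Formulation

Let $N(t)$ be the number of users present. We call the network

- *rate stable* if, started empty, $N(t)/t\to0$ almost surely;
- *positive recurrent* if the mean time to empty is finite from every state;
- *unstable* if, started empty, $N(t)\to\infty$ almost surely and $\liminf N(t)/t>0$ with positive probability.

A *profile* $(w_1,\dots,w_K)$ assigns weight $w_k$ to step $k$ of every download. A user skips the steps at which it has nothing to fetch. The problem is to find the profiles for which every underloaded network is rate stable.

## 4 Stability under Nonincreasing Weights

We measure the irregularity of each flow by an entropy, and show that an SBS cannot increase the weighted sum of these entropies. In this section an idle clock runs at rate $1/\min w$, which affects no user.

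### 4.1 Fluid Limits

Consider trajectories indexed by $n\to\infty$ that start with $\nu n$ *old* users, where $\nu\in\{0,1\}$. Divide time, user counts and total weights by $n$. Let $D^n_{r,k}(t)$ count the new type-$r$ users that have finished stage $k$. The arrival counts $D^n_{r,0}(t)$ are assumed to converge to $\lambda_r t$.

On any fixed horizon, $Y^n_j(t)\le C(1+t)$ for large $n$, where $C$ denotes constants depending only on the network. Since $\int dt/(1+t)$ diverges, the old users leave before a fixed time $t_0$. Take $t_0=0$ if $\nu=0$.

For a stage $c=(r,k)$, write $E_c=D_{r,k-1}$ for its entries, $D_c=D_{r,k}$ for its exits, and $\lambda_c=\lambda_r$. The weight of new users at SBS $j$ is

$$Z_j=\sum_{c\text{ at }j}w_c(E_c-D_c).$$

**Lemma 1.** Along a subsequence, the $D^n_c$ converge locally uniformly to absolutely continuous functions. The $Y^n_j$ converge almost everywhere to right-continuous functions $Y_j\ge Z_j$, which equal $Z_j$ on $[t_0,\infty)$ and have variation at most $C\nu$ on $[0,t_0]$. On each maximal interval $(t_-,t_+)$ where $Z_j>0$, every stage $c$ at SBS $j$ satisfies

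$$D_c(t)=E_c(\psi_c(t)),\qquad \psi_c(t)=\inf\Big\{s\ge t_-:\int_s^t\frac{dv}{Y_j(v)}\le x_c\Big\}. \tag{2}$$

On $\{Z_j=0\}$, the measures $dD_c$ and $dE_c$ agree.

*Proof.* Fix a horizon, and let $\bar Y$ bound the total weights on it. Suppose that any $\eta n$ consecutive entries to $c$ are spread over time at least $\theta$. Take $3\eta n$ consecutive exits and split these users into thirds.

If the last third all enter after the first exit, the exits are spread over time at least $\theta$. Otherwise the middle third is present while the first third leaves. The entries of the first third span at least $\theta/\bar Y$ clock units, and so do their exits. These exits therefore take time at least $w_c\eta\theta/\bar Y$. By induction along each route, the $D_c^n$ are asymptotically equicontinuous.

The weight of old users has variation at most $C\nu$, so Helly's theorem gives $Y_j$. Clock increments converge uniformly on compact subintervals of $(t_-,t_+)$. Together with $D_c(t_-)=E_c(t_-)$, this gives (2).

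The functions $D_c$ and $E_c$ agree on $\{Z_j=0\}$, which contains the finite endpoints of all the complementary intervals. Hence their measures agree on that set. Finally, where $\psi_c>t_-$, the map $\psi_c$ is locally bi-Lipschitz, with $\psi_c'(t)=Y_j(\psi_c(t))/Y_j(t)$ almost everywhere. Absolute continuity follows by induction along the route. ∎

### 4.2 Entropy Inequality

Put $h(u)=u\ln u-u+1\ge0$, $u_{r,k}=D'_{r,k}/\lambda_r$, and

$$S_{r,k}(t)=\lambda_r\int_0^t h(u_{r,k}(s))\,ds .$$

Thus $S_{r,0}=0$. Set $w_{r,K_r+1}=0$.

**Lemma 2.** For $t\ge t_0$, all $S_{r,k}(t)$ are finite and

$$\sum_j Z_j(t)\ln\frac1{\rho_j}+\sum_r\sum_{k=1}^{K_r}(w_{r,k}-w_{r,k+1})S_{r,k}(t)\le C\nu. \tag{3}$$

*Proof.* Fix $t$ and an SBS, and drop the index $j$. For an entry time $s<t$ with $Z(s)>0$, let $\theta_c(s)$ be the exit time given by (2), capped at $t$. Put

$$\xi_c(s)=\ln Y(\theta_c(s))-\ln Y(s).$$

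For $dE_c$-almost every such $s$, these are defined and $Z>0$ on $[s,\theta_c(s)]$. Indeed, if the interval containing $s$ ends at $t_+\le t$, then $E_c(t_+)=D_c(t_+)=E_c(\psi_c(t_+-))$. If $Z(s)=0$, put $\theta_c(s)=s$ and $\xi_c(s)=0$.

The entries with $s<v\le\theta_c(s)$ have total weight $Z(v)$. Fubini's theorem gives

$$\sum_c w_c\int_0^t\xi_c\,dE_c=\int_{(0,t]\cap\{Z>0\}}Z\,d\ln Y\ \ge\ Z(t)-C\nu. \tag{4}$$

The integrals converge absolutely because $Z\,|d\ln Y|\le|dY|$. The inequality uses this bound before $t_0$ and $Y=Z$ afterwards.

Write $u_c^{\rm in}=u_{r,k-1}$ and $u_c^{\rm out}=u_{r,k}$, and likewise for $S$. Let $z_c=u_c^{\rm in}e^{-\xi_c}$. On the entries that exit by time $t$, the map $\theta_c$ carries $dE_c$ to $dD_c$, and $z_c(s)=u_c^{\rm out}(\theta_c(s))$. Since $\xi_c$ is integrable, induction along the route shows that every $S_{r,k}(t)$ is finite.

The remaining entries have total weight $Z(t)$. If this is positive, then

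$$\sum_c w_c\int_{\psi_c(t)}^t\frac{dE_c}{z_c}\le Z(t)\sum_c w_c\lambda_c\int_{\psi_c(t)}^t\frac{ds}{Y(s)}\le\rho Z(t).$$

Applying Jensen's inequality to these entries, we obtain

$$\sum_c w_c\int_0^t(\ln u_c^{\rm in}-\xi_c)\,dE_c\ge\sum_c w_c\int_0^t\ln u_c^{\rm out}\,dD_c+Z(t)\ln\frac1\rho .$$

Now use (4) and $S(t)=\int_0^t\ln u\,dD-D(t)+\lambda t$. This yields

$$\sum_c w_c\big(S_c^{\rm in}(t)-S_c^{\rm out}(t)\big)\ge Z(t)\ln\frac1\rho-C\nu. \tag{5}$$

Summing (5) over the SBSs and collecting terms along each route proves (3). ∎

**Proposition 1.** An underloaded network is rate stable if the weights are nonincreasing along every route. It is positive recurrent if they are strictly decreasing along every route.

*Proof.* With nonincreasing weights, every term on the left of (3) is nonnegative. For $\nu=0$, every fluid limit therefore has $Z_j\equiv0$. So $N(t)/t\to0$ on every sample path whose arrivals obey the law of large numbers.

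Now let the weights strictly decrease and take $\nu=1$. By (3), the $Z_j$ are bounded and all $S_{r,k}(\infty)$ are finite. Jensen's inequality gives $D_c(t+s)-D_c(t)\to\lambda_c s$ as $t\to\infty$, locally uniformly in $s$.

Suppose $Z_j(t)\to y>0$ along some sequence $t\to\infty$. Then $Z_j(t+s)\to y$ locally uniformly, so $t-\psi_c(t)\to x_cy$. Equation (2) gives $y=\sum_c w_c\lambda_cx_cy=\rho_jy$, which is impossible. Hence every fluid limit tends to zero.

It follows that some $T$ has the following property for all $n\ge T$. If $N(0)=n$ and the arrival counts stay within $n/T$ of their means on $[0,Tn]$, then $N\le n/2$ at some time in that interval. Otherwise, counterexamples with $T\to\infty$ would give a fluid limit bounded away from zero.

For large $n$, stop when $N\le n/2$ or at time $Tn$. The arrival condition fails with probability $o(1)$, so the mean number of users at the stop is at most $3n/4$. Iterating, $N$ falls below a fixed level in mean time at most $4Tn$. From below that level, wait long enough for the network to empty if nobody arrives. This succeeds with probability bounded below, and after a failure the mean number of users is bounded. The mean time to empty is therefore finite. ∎

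## 5 Instability under Increasing Weights

### 5.1 A Network with Two SBSs

There are two SBSs, $i=1,2$, and $i'$ denotes the other one. *Split* users arrive at each SBS at rate $\lambda$. They need airtime $m_1$ there with weight $w_1$, and then airtime $m_2$ at the other SBS with weight $w_2$. *Local* users arrive at each SBS at rate $\lambda_0>0$ and need only the first of these stages.

Both loads equal $\rho=(\lambda+\lambda_0)m_1+\lambda m_2$. For a small $\delta>0$, assume

$$g:=2\lambda m_2=1+\delta,\qquad 1-\delta^4\le\rho<1,\qquad 1\le\frac{m_2/w_2}{m_1/w_1}\le1+\delta^2. \tag{6}$$

The inequality $2\lambda m_2>1$ is the one that causes instability under strict priority [13]. We show that a large backlog drifts from one SBS to the other. The SBS that runs empty loses service time, the drift reverses, and the process repeats with a larger backlog.

Normalize the weights so that $w_1=m_1$. A first stage then lasts one clock unit, and a second stage lasts $1+\kappa$ units with $0\le\kappa\le\delta^2$. In this section idle clocks stand still. We often divide time, airtimes and weights by a common *unit* $M$. This changes neither the clocks nor (6).

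### 5.2 Response of a Single SBS

Let $\mathcal M$ be the class of signed measures on $[0,\infty)$ with an exponential moment. A hat denotes the Laplace transform.

The Paley–Wiener theorem [18, Ch. 2] states that if $f\in L^1[0,\infty)$ and $1+\hat f$ has no zero in $\operatorname{Re}s\ge0$, then $1/(1+\hat f)=1+\hat r$ for some $r\in L^1[0,\infty)$. If $f$ has an exponential moment, so does $r$, as one sees by applying the theorem to $e^{cu}f(u)$ for small $c$.

Suppose $P\in\mathcal M$ has a density, mass one and mean $\bar P\ne0$, and that $\hat P(s)\ne1$ for $\operatorname{Re}s\ge0$, $s\neq0$. Taking $f(u)=\int_u^\infty P-P(u)$, we obtain $R_P\in\mathcal M$ with transform $s/[(1+s)(1-\hat P(s))]$ and mass $1/\bar P$. Let $\varepsilon(u)=e^{-u}$ for $u\ge 0$. For continuous $f$ growing at most linearly at $-\infty$,

$$(\varepsilon*f)'=f-\varepsilon*f=R_P*(f-P*f). \tag{7}$$

Let $\chi$ be the indicator of $[0,1]$. Define $\mu\in\mathcal M$ and $G=\mu*\chi$ by

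$$\hat\mu=\frac{1-e^{-s}}{2(1-\hat\chi)}=\tfrac12(\hat\chi+1-e^{-s})\hat R_\chi,\qquad \hat G=\frac{(1-e^{-s})^2}{2(s-1+e^{-s})}. \tag{8}$$

The function $G$ has bounded variation, exponential decay, mass one and mean $2/3$. For real $\theta\ne0$,

$$|\hat G(\mathrm i\theta)|^2=\frac{(1-\cos\theta)^2}{(1-\cos\theta)^2+(\theta-\sin\theta)^2}<1 .$$

By the maximum principle, $|\hat G(s)|<1$ for $\operatorname{Re}s\ge0$, $s\ne0$. Let $G_\ell$ be the image of the measure $G(u)\,du$ under $u\mapsto\ell u$. Then (7) applies to $P=G_{\ell_1}*G_{\ell_2}$ whenever $\ell_1,\ell_2\ge0$ and $\ell_1+\ell_2=1$, and $R_P$ has mass $3/2$.

For one SBS, let $F$ be twice the unfinished airtime of its stages in progress. Let $b$ be the busy time it has spent during its last clock unit.

**Lemma 3.** As long as $F\le2$, we have $Y\le6$ and $b\le6$. Moreover, as functions of the clock,

$$b=G*F+O(\delta^2),\qquad Y=b+O(\delta^2+\operatorname{osc}F), \tag{9}$$

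where the oscillation is taken over the last two clock units.

*Proof.* Let $\Lambda(\sigma)$ be the airtime of the stages begun by clock time $\sigma$, and let $B(\sigma)$ be the busy time up to then. Thus $\Lambda=B+F/2$, $B'=Y$ and $b(\sigma)=B(\sigma)-B(\sigma-1)$.

A stage keeps at least half its airtime for half a clock unit. So $\Lambda$ increases by at most $2$ in any half unit, which gives $Y,b\le6$.

A stage of clock age $u$ contributes $m\min(u,1)$ to $\chi*\Lambda$ and $m\min(u/x,1)$ to $B$. Hence $0\le\chi*\Lambda-B\le6\kappa$, and

$$B-\chi*B=\tfrac12\chi*F+O(\delta^2).$$

Convolving with $2\mu$ gives the first formula. For the second, note that $Y$ lies between $[\Lambda(\sigma)-\Lambda(\sigma-1)]/(1+\kappa)$ and $\Lambda(\sigma)-\Lambda(\sigma-1-\kappa)$. ∎

### 5.3 Linearization of the Coupled SBSs

Return to real time and define

$$J_i=F_i+g\,b_{i'},\qquad \omega(t)=\max_i\operatorname{osc}_{[t-1,t]}F_i,\qquad L=\delta^{-1/2}.$$

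A time is a *launch* with unit $M$ if the following conditions hold after it is shifted to zero, the unit $M$ is adopted, and the SBSs are suitably numbered.

- **(L1)** $F_1,F_2\le2$ at all times up to zero.
- **(L2)** On $[-L,0]$, we have $F_i\ge1/4$, $|J_i-1|\le3\delta$ and $\omega\le8\delta$.
- **(L3)** $J_2(0)=1$ and $J_1(0)=1-a\delta$, with $1\le a\le2$.
- **(L4)** For $s$ within the last clock unit of SBS $i$, the split users arriving there in $(s,0]$ have total second-stage airtime within $2\delta^2$ of $g|s|/2$.

The subsequent arrivals are *regular* if two quantities stay within $\delta^2$ of their means, for each $i$ and all $t\le\delta^{-2}$. The first is the total airtime required of SBS $i$ by users arriving in $(0,t]$, whose mean is $\rho t$. The second is the second-stage airtime of the split users arriving at SBS $i$ in $(0,t]$, whose mean is $gt/2$.

Assume a launch followed by regular arrivals. An idle period contains no arrival, so it lasts $O(\delta^2)$. Each busy period advances the clock by at least one unit. Hence the last clock unit of SBS $i$ takes real time $b_i+O(\delta^2)$, and the split users now in their first stage at $i$ will bring airtime $gb_i/2+O(\delta^2)$ to $i'$.

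Thus $J_i/2$ is, up to $O(\delta^2)$, all the airtime that SBS $i$ owes to users in the network. Let $I_i(t)$ be its idle time in $(0,t]$. Since $(1-\rho)\delta^{-2}\le\delta^2$,

$$J_i(t)=J_i(0)+2I_i(t)+O(\delta^2),\qquad 0\le t\le\delta^{-2}. \tag{10}$$

The function $I_i$ grows only when $F_i=0$. Comparing the first and last idle instants of any subinterval of $[0,\delta^{-2}]$, we obtain on that subinterval

$$\operatorname{osc}F_i\le2g\operatorname{osc}b_{i'}+O(\delta^2). \tag{11}$$

Let $T_*$ be the first time after zero at which some $|J_i-1|\ge4\delta$, capped at $\delta^{-2}$. Since $F_i\le J_i$, Lemma 3 applies up to $T_*$.

**Lemma 4.** Consider a sequence of launches followed by regular arrivals, with $\delta\to0$. Let $0\le t_n\le T_*$ and $\delta\le\eta\to0$, and suppose $\omega=O(\eta)$ on $[-L,t_n]$. Assume that $\eta/\delta\to\infty$ or $t_n\to\infty$.

Then, along a subsequence, $F_i(t_n)\to\ell_i$ with $\ell_1+\ell_2=1$. Locally uniformly for $t\le0$,

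$$\frac{F_i(t_n+t)-F_i(t_n)}\eta\to f_i(t),\qquad\frac{J_i(t_n+t)-F_i(t_n)-gF_{i'}(t_n)}\eta\to j_i(t).$$

The $f_i$ are continuous, grow at most linearly, and satisfy

$$f_i+G_{\ell_{i'}}*f_{i'}=j_i. \tag{12}$$

If $j_1$ and $j_2$ are constant, then

$$f_2(t)=-f_1(t)=\tfrac32(j_2-j_1)\,t. \tag{13}$$

*Proof.* Shift $t_n$ to zero. Put $f_i^n=(F_i-F_i(0))/\eta$ and $b_i^n=(b_i-F_i(0))/\eta$. Then $f_i^n(t)=O(1+|t|)$ on $[-L,0]$, and a clock unit takes real time at most $7$ there.

Let $d_i(t,u)$ be the real time taken by the last $u$ clock units before $t$. For bounded $t$, Lemma 3 gives

$$b_i^n(t)=\int_0^{L/8}G(u)f_i^n\big(t-d_i(t,u)\big)\,du+o(1),\qquad d_i(t,u)\le7(u+1), \tag{14}$$

because the omitted tail is $O(e^{-cL}/\delta)$. So $b_i^n$ is locally bounded, and large $u$ contribute uniformly little.

It follows that $b_i\to\ell_i$, and $J_i\to1$ gives $\ell_1+\ell_2=1$. Also $d_i(t,u)\to\ell_iu$ locally uniformly. If $\ell_i=0$, this holds because a clock unit takes time $b_i+O(\delta^2)$. If $\ell_i>0$, it holds because $Y_i\to\ell_i$ by (9).

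At least one $\ell_i$ is positive, say $\ell_2$. Changing to real time in (14) expresses $b_2^n(t)$ as an integral of $f_2^n(s)$ against $G(\sigma_2(t)-\sigma_2(s))/Y_2(s)$. Since $G$ has bounded variation, this kernel tends to $G_{\ell_2}(t-s)$ in $L^1$ on bounded sets, locally uniformly in $t$. Hence $b_2^n$ is asymptotically equicontinuous.

So is $f_1^n$, because $F_1=J_1-gb_2$. Indeed, if $\eta/\delta\to\infty$, the oscillation of $J_1$ is $o(\eta)$, and if $t_n\to\infty$, we may use (11). Now (14) gives the same property for $b_1^n$, and the preceding argument gives it for $f_2^n$. Passing to a subsequence in (14) proves (12).

If the $j_i$ are constant, eliminating $f_1$ gives $f_2-P*f_2=j_2-j_1$ with $P=G_{\ell_1}*G_{\ell_2}$. By (7), $f_2$ is affine with slope $\frac32(j_2-j_1)$. Equation (12) and $f_i(0)=0$ give (13). ∎

### 5.4 Rebound from an Empty SBS

The next lemma describes the limit when one SBS empties. In it, $p$ is the backlog of that SBS and $z$ measures its idle time. The value $z=2/3$ would just stop the drift. We need to know that $z$ overshoots this value, but not by much.

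**Lemma 5.** Let $p\ge0$ be continuous on $(-\infty,T]$ or on $\mathbb R$, with $p(t)=-t$ for $t\le0$. Suppose $z=p-G*p+\frac23$ is nondecreasing, and constant on every interval where $p>0$. Then $z\le5/6$. If $p$ is defined on $\mathbb R$, then $z(1.4)>0.67$ and $p(t)\to\infty$ as $t\to\infty$.

*Proof.* Put $y=\frac23-\mu*p$ and $\beta=\chi*y$, so that $z=p+\beta$. By (8),

$$\beta'(t)=y(t)-y(t-1),\qquad y(t)=\beta(t)-\tfrac12[p(t)-p(t-1)]. \tag{15}$$

For $t\le0$, we have $\beta=t$ and $y=t+\frac12$. For $t\ge0$, Skorokhod's reflection formula gives $z(t)=\max_{[0,t]}\beta$. Thus $p$ and $y$ are locally Lipschitz, and $p=0$ for as long as $\beta'>0$.

**(1) Lower bound.** While $p=0$, equation (15) has the unique solution

$$\beta(t)=\tfrac12(1+3t-e^t),\qquad y(t)=1+t-\tfrac12e^t\qquad(0\le t\le1),$$

$$\beta(1+s)=2+s-\tfrac12(e-s)e^s\qquad(0\le s\le1).$$

The first derivative $\frac12(3-e^t)$ is positive on $[0,1]$. The function $(e-1-s)e^s$ increases on $[0,0.4]$ and is below $1.97$ at $0.4$. Hence $\beta'>0$ on $[0,1.4]$, and

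$$z(1.4)=2.4-\tfrac12(e-0.4)e^{0.4}=0.6707\ldots$$

**(2) Upper bound.** For $0\le r\le1$, define

$$U=y(t-r)-y(t),\qquad V=U-p'(t-r),\qquad H(t)=\int_0^1(U^2+V^2)\,dr .$$

By (15), $\int_0^1(U+V)\,dr=0$. Writing $H$ as an integral over $[t-1,t]$ and differentiating, we get almost everywhere

$$H'(t)=p'(t)^2-\beta'(t)^2-V(t,1)^2\le0,$$

since $p'$ equals $0$ or $-\beta'$.

Let $q(r)=2(1-r)$ on $[0,1]$. Equation (8) gives $q*\mu=\chi$, so $q*y=\frac23-\chi*p$. Integration by parts then yields

$$\int_0^1[rU-(1-r)V]\,dr=\beta-q*y+p-\chi*p=z-\tfrac23 .$$

By Cauchy–Schwarz, $(z-\frac23)^2\le\frac23H(1)$ for $t\ge1$.

On $[0,1]$ we have $p'=0$ and $\frac12\le y\le\ln2$, while $y(1)=2-e/2$. Hence $|y-y(1)|<1/7$ there and $H(1)\le2/49$. It follows that $(z-\frac23)^2\le4/147<1/36$ for $t\ge1$. For $t\le1$, we have $z\le2-e/2<5/6$.

**(3) Escape.** The function $p-G*p=z-\frac23$ is bounded and has a positive limit. By (7) with $P=G$, so does $(\varepsilon*p)'=p-\varepsilon*p$. Therefore $p\to\infty$. ∎

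### 5.5 Growth of the Backlog

**Lemma 6.** There is an absolute constant $\delta_0>0$ such that the following holds under (6) with $\delta\le\delta_0$. A launch with unit $M$, followed by regular arrivals, leads to another launch within time $\delta^{-2}M$. The new launch occurs at a stopping time and has unit at least $(1+\delta)M$. In between, the unfinished airtime in the network is at least $M/4$.

*Proof.* If not, there is a sequence of counterexamples with $\delta\to0$. We may assume that the parameter in (L3) converges, and we call its limit $a$.

**(1) The motion is slow.** We claim that $\omega=O(\delta)$ up to $T_*$. Otherwise, along a subsequence, choose $\eta\to0$ with $\eta/\delta\to\infty$ such that $\omega$ first reaches $\eta$ at a time $t_n\in(0,T_*]$. By (10), the jumps of $F_i$ after time zero are $O(\delta^2)$, so Lemma 4 applies.

Since $|J_i-1|=O(\delta)=o(\eta)$, the limits $j_1$ and $j_2$ are equal constants. Then (13) gives $f_1=f_2=0$, contradicting $\omega(t_n)\ge\eta$.

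Lemma 4 with $\eta=\sqrt\delta$ now shows that $F_1+F_2=1+o(1)$ uniformly on $[0,T_*]$. Next take $\eta=\delta$. Suppose that $t\le T_*$ ends a subinterval of $(0,\infty)$, of length tending to infinity, on which both SBSs are busy. Then (10) and (13) give, for $0\le s\le1$,

$$F_2(t)-F_2(t-s)=\tfrac32s\,\big[J_2-J_1+\delta(F_2-F_1)\big](t)+o(\delta). \tag{16}$$

The increment of $F_1$ is the opposite, up to $o(\delta)$. The error is uniform because the statement holds for every such sequence of times.

**(2) SBS 1 empties.** Let $T_1$ be the first time after zero at which an SBS is empty. Until $\min(T_1,\delta^{-2})$, the $J_i$ are constant up to $O(\delta^2)$, so $T_*$ comes no earlier.

During $[0,L]$, the $F_i$ move by $O(\sqrt\delta)$. Afterwards, (16) shows that $F_2$ gains at least $\delta/2$ per unit time, as long as $F_2\ge1/5$. Since $F_2(0)\ge1/4$, this condition persists. Hence $T_1$ is of order $1/\delta$, and it is SBS 1 that empties.

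**(3) The drift reverses.** Put $v=\frac32(a+1)$. Apply Lemma 4 at the times $\min(T_1+R,T_*)$ for each fixed $R$, take a diagonal subsequence, and recentre at $T_1$. Here $\ell_1=0$ and $\ell_2=1$.

SBS 2 stays busy, so $j_2$ is constant and $f_2=-f_1$. Set $p=f_1/v\ge0$. By (16), $p(t)=-t$ for $t\le0$. By (12), with $z$ as in Lemma 5,

$$J_1(T_1+t)=1+\delta\,(vz(t)-a)+o(\delta).$$

Equation (10) shows that $z$ is nondecreasing and is constant where $p>0$.

Lemma 5 gives $vz-a\le7/4$. Therefore $T_*-T_1\to\infty$, and $p$ is defined on all of $\mathbb R$. The same lemma gives a time $R$ after which $p\ge1$ and $z$ equals a constant $\gamma\in[0.67,5/6]$. Consequently

$$a':=v\gamma-a\in[1.01,\,1.75].$$

**(4) A new launch occurs.** Let $T_2$ be the first time after $T_1+R$ at which an SBS is empty or $F_1\ge1/2$, capped at $\delta^{-2}$. By steps (1) and (3), $T_2-T_1\to\infty$. On $[T_1+R,T_2]$, equation (10) gives

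$$J_1=1+a'\delta+o(\delta),\qquad J_2=1+o(\delta).$$

In particular, $T_2\le T_*$.

Wherever (16) applies on this interval, $F_1$ gains $\frac32\delta(a'+F_1-F_2)+o(\delta)$ per unit time. This lies between $0.01\delta$ and $3\delta$. So $T_2=O(1/\delta)$, and SBS 1 is not empty at $T_2$. Nor is SBS 2, since $F_1+F_2=1+o(1)$.

Thus $T_2$ is the first time after $T_1$ with $F_1\ge1/2$, which is a stopping time. By step (1), $T_2-T_1$ is of order $1/\delta$, and $F_i=\frac12+o(1)$ on $[T_2-2L,T_2]$.

Multiply the unit by $J_1(T_2)=1+a'\delta+o(\delta)$ and exchange the SBSs. The estimates above give (L1)–(L3), and regularity gives (L4). The bound on the unfinished airtime follows from $J_i=1+O(\delta)$. This contradicts the choice of the sequence. ∎

**Proposition 2.** If $\lambda_0>0$ and (6) holds with $0<\delta\le\delta_0$, the network of Section 5.1 is unstable, although both loads are below one.

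*Proof.* We may take $\delta_0$ small. We first show that launches with arbitrarily large units have positive probability. Here $\delta$ is fixed and $n$ is large.

Starting empty, let a user arrive at each SBS at the clock times $0,1/n,2/n,\dots$, for $\lceil3L\rceil+6$ clock units. After two clock units, arrivals are $m_1$ apart in real time, $b_i=nm_1$ and $F_i=nm_1+O(1)$. Among the users still present at the end, let an evenly spread fraction $\lambda m_1<1$ be split users. Let all the others be local. Finally, let $\lceil3\delta n/2\rceil$ local users arrive at SBS 2 in a very short time.

Take $M=J_2=(2+4\delta)nm_1+O(1)$. For large $n$, conditions (L1)–(L4) hold with room to spare in their inequalities, and $a=3/(2+4\delta)+o(1)$. They persist under small changes of the finitely many arrival times, so the event has positive probability.

Let $M_0,M_1,\dots$ be the units of the successive launches given by Lemma 6. By Kolmogorov's inequality and the strong Markov property, the arrivals after launch $l$ fail to be regular with conditional probability at most $C\delta^{-6}/M_l$. Since $M_l\ge(1+\delta)^lM_0$, these bounds sum to less than $1/2$ when $M_0$ is large.

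If no failure occurs, the unfinished airtime between launches $l$ and $l+1$ is at least $M_l/4$. The time since the first launch is then at most $2\delta^{-3}M_l$. Hence $\liminf N(t)/t>0$ with positive probability.

The network regenerates whenever it empties. A busy period is therefore infinite with positive probability, and almost surely there is a last time at which the network is empty. From any state with at most $n$ users, it empties within a bounded time with probability bounded below. By the conditional Borel–Cantelli lemma, $\liminf N(t)\le n$ has probability zero for each $n$. ∎

## 6 Consequences for Cooperative Caching

### 6.1 Safe Weight Profiles

**Proposition 3.** In the model of Section 3, where steps may be skipped, a profile makes every underloaded network rate stable if and only if $w_1\ge\dots\ge w_K$. Every other profile is unstable on some underloaded network with two SBSs.

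*Proof.* Sufficiency is Proposition 1. For necessity, take two consecutive steps with increasing weights, let users skip all other steps, and call the weights $w_1<w_2$. Choose $\delta\le\delta_0$ so small that

$$\tfrac12(1+\delta)(1+w_1/w_2)<1-\delta^4 .$$

Take any airtimes satisfying the last condition in (6), and set $\lambda=(1+\delta)/(2m_2)$. Then $\lambda(m_1+m_2)<1-\delta^4$. Some $\lambda_0>0$ therefore puts $\rho$ in $[1-\delta^4,1)$, and Proposition 2 applies. ∎

### 6.2 Choice of Download Order

**Proposition 4.** Fix $K\ge2$ and $\tau_1>\dots>\tau_K>0$. In the caching model of Section 3, let each SBS apply the $\alpha$-fair rule to its current users.

1. With nearest-first downloading and $\alpha\le1$, every underloaded network is rate stable.
2. With nearest-first downloading and $1<\alpha\le\infty$, some underloaded network is unstable. It has two active SBSs, two files, identical cache allocations and no backhaul traffic.
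3. With farthest-first downloading and $1<\alpha\le\infty$, every underloaded network is rate stable and positive recurrent.

*Proof.* By (1), the weights are nonincreasing along each download in case 1 and strictly decreasing in case 3. Both cases follow from Proposition 1.

In case 2 we have $w_1<w_2$. Choose $\delta$ as in the proof of Proposition 3, and integers $c\ge d\ge1$ with

$$1\le\frac dc\Big(\frac{\tau_1}{\tau_2}\Big)^{1/\alpha}\le1+\delta^2 .$$

Let the first file need $c+d$ segments and the second need $c$. Each SBS stores $c$ coded segments of each file, and half the users are nearest to each SBS. Requests for the first file are split users, and requests for the second are local users, with $m_1=c/\tau_1$ and $m_2=d/\tau_2$. The displayed inequality is the last condition in (6). The request rates are chosen as in Proposition 3. ∎

For example, take the square-root rule with $\tau_1=4\tau_2$, and let each SBS store two thirds of the first file. In suitable units, $m_1=w_1=1$ and $m_2=w_2=2$. For all small $\delta$, the rates

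$$\lambda=\frac{1+\delta}4,\qquad\lambda_0=\frac{1-3\delta}4-\delta^4$$

give load $1-\delta^4$. This network is unstable when users download nearest first and positive recurrent when they download farthest first.

*Remark.* The placement tells a user in advance how many segments it needs from each SBS, so reversing the order requires no load information. The reversal also leaves the group shares $\Omega_k$ unchanged, and with them the static delay objective of [1]. That objective cannot distinguish the two orders.

## 7 Conclusions and Future Work

For successive downloads of fixed size, the weight profiles that are safe in every underloaded finite network are exactly the nonincreasing ones. Applied to current loads, square-root sharing violates this condition when users download nearest first and satisfies it when they download farthest first.

The instability proof uses compactness, so it gives no numerical value for $\delta_0$ and covers only loads close to one. It remains open how much capacity nearest-first downloading can lose at practical parameter values. Extensions to infinite Poisson deployments and to load-dependent interference are also open.
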